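# Instance-Wise Lower Bounds for Greedy Projection Maximization with Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a finite set of real unit vectors and a matroid on it be given. Forward regression and orthogonal matching pursuit look for a feasible subset whose span captures as much as possible of a vector of interest. Wang, Zhang, Chong, Pezeshki, and Scharf bounded their performance using the principal angle of the ground set. We determine how far such bounds can be improved on each individual ground set. Suppose that the matroid is loopless of rank $K\ge3$ and that the principal angle is at least $\phi_0>0$. We show that the worst-case relative loss of forward regression equals an explicit *defect* of the Gram matrix, up to factors depending only on $K$ and $\phi_0$. The same holds for orthogonal matching pursuit when the principal angle is close enough to $\pi/2$, depending on $K$. In particular, under a uniform matroid, forward regression loses $\Omega(d^{-1/2})$ on every such ground set of at least $2d$ vectors in dimension $d$. The condition $K\ge3$ is necessary: for $K=2$, forward regression can be optimal on $2^{d-1}$ vectors with positive principal angle.

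## I. Introduction

Let $X$ be a set of $n$ unit vectors spanning a $d$-dimensional subspace of a real Hilbert space. Let $(X,I)$ be a matroid of rank $K\ge2$. We call the members of $I$ *feasible*, and we assume throughout that the matroid is loopless, so that every singleton is feasible. Given a vector $\eta$, write $\mathcal P_\eta(E)$ for its projection onto $\operatorname{span}(E)$. The problem studied in [1] is

$$\text{maximize } f(E)=\|\mathcal P_\eta(E)\|^2\quad\text{subject to } E\in I.$$

Two greedy algorithms start from $E=\emptyset$ and add one element $K$ times, keeping $E$ feasible. *Orthogonal matching pursuit* (OMP) adds the candidate $x$ with the largest score $|\langle\eta-\mathcal P_\eta(E),x\rangle|$. *Forward regression* (FR) adds the candidate that increases $f$ the most. Its score is the OMP score divided by

$$w_E(x)=\operatorname{dist}(x,\operatorname{span}(E)).$$

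Ties may be broken by any rule. We define the *loss* of an algorithm on $(X,I)$ as

$$L=\sup_{\eta:\ f(\mathrm{OPT})>0}\left(1-\frac{f(\text{output})}{f(\mathrm{OPT})}\right),$$

where $\mathrm{OPT}$ is an optimal basis. Thus $1-L$ is the best approximation ratio that any analysis can establish for this ground set and matroid.

### A. Motivating Examples

1) *Sensors with a common disturbance.* Suppose that sensor $i$ reports $\sqrt a\,z+\sqrt{1-a}\,z_i$, where $z,z_1,z_2,\ldots$ are uncorrelated with unit variance. For $a$ near one, the reports are almost parallel, and bounds based on near-orthogonality say little. Nevertheless, both algorithms always select the best $K$ sensors.

2) *Sensors with several modes.* Suppose that one mode must be chosen for each sensor. Some correlations between modes are harmless and others cause a loss. A designer needs to know which are which.

3) *Under-determined measurement matrices.* If $n>d$, the columns cannot be orthogonal. The first example shows that this alone does not force a loss, so one may ask whether a well-designed matrix avoids it.

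### B. Main Contributions

We introduce a quantity $\Delta$, the defect, which is read from the pairwise inner products and the matroid. For $K\ge3$ and principal angle $\phi\ge\phi_0>0$, we prove

$$c\,\Delta\le L_{\mathrm{FR}}\le C\,\Delta .$$

The constants depend on $K$ and $\phi_0$, but not on $n$, $d$, or the matroid. The lower bound is the main result. It produces a bad vector of interest for every ground set with $\Delta>0$, however redundant that set is. We obtain the same estimate for OMP when $\cos\phi$ is below a threshold depending on $K$.

Under these hypotheses, the estimate determines the room for improvement in [1]. For uniform matroids, the optimality theorem for forward regression extends from orthogonal to equicorrelated ground sets and no further. For non-uniform matroids, the guarantee in [1] is approximately $1/(2+2(2K-1)\delta)$, where $\delta=\pi/2-\phi$. We show that the true ratio of forward regression is $1-\Theta(\delta)$ on every ground set, provided the non-uniform matroid is connected and all pairs are feasible.

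## II. Defect, Matroid, and Related Work

Following [1], the *principal angle* $\phi$ is the smallest angle between an element of $X$ and the span of at most $2K-2$ other elements. The *coherence* is $\mu=\max_{s\ne t}|\langle s,t\rangle|$. Let $G_S$ be the Gram matrix of $S$. If $\phi>0$ and $|S|\le2K-1$, the diagonal entries of $G_S^{-1}$ are $w_{S-x}(x)^{-2}\le\sin^{-2}\phi$. Taking the trace gives

$$\lambda_{\min}(G_S)\ge\sin^2\phi/|S|.\tag{1}$$

We use standard matroid terminology [16]. A *circuit* is a minimal infeasible set. The *closure* $\operatorname{cl}(S)$ consists of the elements whose addition does not raise the rank of $S$. Two distinct elements lie in the same *component* if some circuit contains both, and the matroid is the direct sum of its components. It is *connected* if there is only one component. A *coloop* is an element lying in no circuit. By a *uniform component* we mean a component that is a uniform matroid of rank at least two.

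An array indexed by pairs of distinct elements is **equicorrelated** if it has the form $a\theta_s\theta_t$, with $a\ge0$ and $\theta_s\in\{\pm1\}$. A pair is **active** if it is feasible and does not consist of two coloops. A **pattern** is an array $A$ on the active pairs that is equicorrelated within each uniform component and zero elsewhere. Different components may have different parameters $a$. The **defect** is

$$\Delta=\min_{A}\ \max_{\{s,t\}\text{ active}}|\langle s,t\rangle-A_{st}|,$$

with $\Delta=0$ if no pair is active. A minimizing pattern can be chosen with all parameters at most $\cos\phi$.

### A. Related Work

The Rado–Edmonds theorem [2], [3] shows that the greedy algorithm maximizes additive functions over a matroid. Dress and Wenzel [4] characterized the functions on bases for which a greedy exchange algorithm stays optimal under all additive perturbations. Our question has the same form, with $\eta$ as the varying parameter.

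Das and Kempe [5] bounded both algorithms under a cardinality constraint using the submodularity ratio. Under matroid constraints, guarantees for randomized greedy and local search appear in [6], [7]. Feldman and Ward [8] showed that the ordinary greedy algorithm has no constant ratio for weakly submodular functions, and Zhang *et al.* [9] determined its asymptotic worst case. Those negative results construct particular bad instances, whereas our lower bound applies to a given one.

Tropp [10] and Soussen *et al.* [11] give necessary and sufficient conditions for recovering all vectors in a prescribed span. Huo and Ni [12] study when stepwise methods solve subset selection for a given response. To our knowledge, no earlier work bounds the loss from below for an arbitrary ground set and matroid.

We borrow the construction that steers forward regression through a prescribed subset from [11, Lemma 3]. The rank argument in Lemma 1 follows Welch [13].

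### B. Geometric Interpretation of the Defect

We first relate the defect to the principal angle and to redundancy.

**Lemma 1.** *Suppose that $\phi>0$.*

1) *We have $\Delta\le\mu\le\cos\phi\le(2K-2)\mu/\sin\phi$.*

2) *If all pairs are active and $n>d$, then*

$$\Delta\ge(1-\cos\phi)\frac{\sqrt{\min(n-d,d)}}{2d}.$$

*Proof:* The zero pattern gives $\Delta\le\mu$, and $\mu\le\cos\phi$ by definition. Let $|E|\le2K-2$, and let $g$ list the inner products of $s\notin E$ with $E$. By (1),

$$\|\mathcal P_s(E)\|^2=g^TG_E^{-1}g\le|E|^2\mu^2/\sin^2\phi.$$

For the second claim, put $k=\min(n-d,d)$ and keep any $d+k$ elements. Their Gram matrix $G$ has a kernel of dimension at least $k$. The minimizing pattern $A$, with ones on the diagonal, has all eigenvalues at least $1-\cos\phi$. Hence $A-G$ has $k$ eigenvalues of at least this size. Its Frobenius norm is at most $2d\Delta$. ∎

The next two results connect the defect to the loss.

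**Theorem 1 (Forward regression).** *Let $K\ge3$ and $0<\phi_0<\pi/2$. There are constants $c,C>0$, depending only on $K$ and $\phi_0$, such that*

$$c\,\Delta\le L_{\mathrm{FR}}\le C\,\Delta$$

*for every loopless matroid of rank $K$ on every ground set with $\phi\ge\phi_0$. If $\mu\le1/(20K)$, one can take $c=c_0/K$ with an absolute constant $c_0>0$.*

**Theorem 2 (Orthogonal matching pursuit).** *Under the hypotheses of Theorem 1, $L_{\mathrm{OMP}}\le C\Delta$. Moreover, there is $c_K>0$, depending only on $K$, such that $L_{\mathrm{OMP}}\ge c_K\Delta$ whenever $\cos\phi\le c_K$.*

The upper bounds are proved in Appendix A, and the lower bounds in Appendices B–D.

## III. Results for Uniform Matroid

In this section $n>K$, and all sets of at most $K$ elements are feasible. The defect is then the entrywise distance from the inner products to an equicorrelated array.

### A. Equicorrelated Scenario

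Suppose that, after sign changes, $\langle s,t\rangle=a\in[0,1)$ for all $s\ne t$. Write $b_x=\langle\eta,x\rangle$. For $x\notin F$, inverting the Gram matrix gives

$$f(F+x)-f(F)=\frac{(b_x-\bar b(F))^2}{v_{|F|}},\qquad \bar b(F)=\frac{a\sum_{y\in F}b_y}{1+(|F|-1)a},\tag{2}$$

where $v_k=1-ka^2/(1+(k-1)a)\ge1-a$. Both algorithms therefore maximize $|b_x-\bar b(E)|$ at each step. The following exchange property shows that this choice is safe, even when it is made approximately.

**Lemma 2.** *Let $E\subsetneq S$, $s\notin S$, and $\delta\ge0$. Suppose that $|b_s-\bar b(E)|\ge|b_y-\bar b(E)|-\delta$ for all $y\in S\setminus E$. Then some $x\in S\setminus E$ satisfies*

$$|b_s-\bar b(S-x)|\ge|b_x-\bar b(S-x)|-\delta .$$

*Proof:* Put $\beta_y=b_y-\bar b(E)$. Negating $b$ if necessary, assume $\beta_s\ge0$. Choose $x\in S\setminus E$ with the largest $\beta_x$, and put $m=\bar b(S-x)-\bar b(E)$. By (2), $m$ is a convex combination of $0$ and the numbers $\beta_y$ with $y\in(S-x)\setminus E$. Thus $m\le\max(0,\beta_x)$.

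If $m\le\beta_x$, then $|\beta_x-m|\le\beta_s-m+\delta$. Otherwise $\beta_x<m\le0$, and $|\beta_x-m|\le|\beta_x|\le\beta_s+\delta\le\beta_s-m+\delta$. ∎

With $\delta=0$, an optimal set containing the current selection can always be modified to contain the next choice as well. Both algorithms are therefore optimal, although $\phi\to0$ as $a\to1$.

### B. General Scenario

Theorem 1 and Lemma 1 give the converse, together with a bound for under-determined systems.

**Corollary 1 (Uniform matroid).** *Let $n>K\ge3$ and $\phi\ge\phi_0>0$. Forward regression is optimal for every $\eta$ if and only if the inner products are equicorrelated. If $n>d$, then*

$$L_{\mathrm{FR}}\ge c(K,\phi_0)\frac{\sqrt{\min(n-d,d)}}{d}.$$

For fixed $K$, this order is attained at $n=d+1$ by the regular simplex, for which $\mu=1/d$. When $d$ is a power of two, it is attained at $n=2d$ by the union of the standard and Hadamard bases, for which $\mu=d^{-1/2}$. In both cases $\phi\to\pi/2$ as $d\to\infty$, so the upper bound of Theorem 1 applies.

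### C. Necessity of the Hypotheses

The case $K=2$ behaves differently.

**Theorem 3 (Rank two).** *Let $K=2$ and $d\ge3$. Under the uniform matroid, the largest ground set in $\mathbb R^d$ with $\phi>0$ and $L_{\mathrm{FR}}=0$ has exactly $2^{d-1}$ elements.*

*Proof:* Take one vector from each antipodal pair in $\{\pm1\}^d$, and normalize. If two sign vectors $s\ne\pm t$ agree exactly on $J$, their span is generated by the restrictions of $s$ to $J$ and $J^c$. It contains no other sign vector up to sign, so $\phi>0$. Moreover,

$$f(\{s,t\})=\frac{(\sum_{i\in J}s_i\eta_i)^2}{|J|}+\frac{(\sum_{i\notin J}s_i\eta_i)^2}{d-|J|}.$$

For every $J$, this is maximized when $s_i\eta_i=|\eta_i|$ for all $i$. Such an $s$ is the first choice of forward regression, up to sign, so the algorithm is optimal. The same property of the sign vector is known in two-bit quantization [15].

Conversely, suppose that $\phi>0$ and $L_{\mathrm{FR}}=0$. Let $q,v,r\in X\cup(-X)$ with $q\ne\pm v$. If $\langle r,q+v\rangle>1+\langle q,v\rangle$, forward regression starts outside $\operatorname{span}(q,v)$ for all $\eta$ near $q+v$. Choose such an $\eta$ in this plane but in no other plane spanned by $X$. The output is then suboptimal, a contradiction. Hence $\langle q-r,v-r\rangle\ge0$, and this also holds when $v=-q$.

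Thus $X\cup(-X)$ determines no obtuse angle. Danzer and Grünbaum [14] proved that such a subset of $\mathbb R^d$ has at most $2^d$ points. ∎

The condition $\phi>0$ is also needed. Let $d>K$, and add $(e_1\pm e_2)/\sqrt2$ to an orthonormal basis $e_1,\ldots,e_d$. The first element chosen from $\operatorname{span}(e_1,e_2)$ gains at least half the energy in that plane, and the second gains the rest. Forward regression thus collects the $K$ largest entries of a fixed list of gains, which is optimal. Yet $\Delta>0$.

Finally, the factor $1/K$ in Theorem 1 is sharp. Let $X$ be orthonormal except that $\langle x_1,x_2\rangle=\mu$, so that $\Delta=\mu/2$. The successive greedy gains $g_1,g_2$ from this pair satisfy $g_2\le g_1(1+\mu)/(1-\mu)$. Forward regression collects the $K$ largest gains unless $g_2>g_1$ and it does not take both elements. In that case each of its gains is at least $g_1$, and it falls short by at most $g_2-g_1$. Hence $L_{\mathrm{FR}}\le2\mu/((1-\mu)K)$.

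## IV. Results for Non-Uniform Matroid

If $X$ is orthogonal, then $f$ is additive, and both algorithms are optimal for every matroid by [2], [3]. The example in [1, Sec. IV] with ratio near $1/2$ is not a matroid, because $\{|0\rangle\}$ cannot be augmented from $\{|2\rangle,|3\rangle\}$. The remaining question is how fast the loss grows as orthogonality fails.

For a connected non-uniform matroid, the only pattern is zero. The defect is therefore the largest absolute inner product of a feasible pair. Theorems 1 and 2 and Lemma 1 give the following.

**Corollary 2 (Non-uniform matroid).** *Let the matroid be connected and non-uniform, with $K\ge3$ and $\phi\ge\phi_0>0$.*

1) *Forward regression is optimal for every $\eta$ if and only if every feasible pair is orthogonal.*

2) *If all pairs are feasible, then $c\cos\phi\le L_{\mathrm{FR}}\le C\cos\phi$, with constants depending only on $K$ and $\phi_0$. The same holds for $L_{\mathrm{OMP}}$ if $\cos\phi\le c_K$.*

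For the matroids in part 2, the constant $1/2$ in [1] can thus be raised to one, but the first-order term in $\pi/2-\phi$ cannot be removed for any ground set.

Theorem 1 also answers the second motivating example. With $K\ge3$ sensors, at least two modes each, and $\phi\ge\phi_0$, the loss of forward regression has the order of the largest absolute correlation between modes of different sensors.

## V. Conclusions

For fixed rank $K\ge3$ and principal angle bounded away from zero, we have determined the loss of forward regression on every ground set and loopless matroid, up to constant factors. The estimate identifies all optimal instances in this range and forces a loss on under-determined systems under a uniform matroid.

Two questions remain. Outside the range $\mu\le1/(20K)$, our lower bound loses a factor exponential in $K$, and we do not know whether this is necessary. For orthogonal matching pursuit, we have proved the lower bound only near orthogonality.

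## Appendix A: Proof of the Upper Bounds

In the appendices, $\sigma=\sin\phi_0$ and $\rho=\cos\phi_0$. Constants in $O(\cdot)$ depend only on $K$ and $\phi_0$. When proving that a bounded quantity is $O(\varepsilon)$, we may assume that $\varepsilon$ is below any such constant.

Scale $\eta$ so that $\max_x|b_x|=1$, where $b_x=\langle\eta,x\rangle$. Then $f(\mathrm{OPT})\ge1$. Extend a minimizing pattern $A$ by using the true inner products on the diagonal and on pairs of coloops. For feasible $S$, put $g(S)=b_S^TA_S^{-1}b_S$. By (1), for small $\Delta$, replacing $G$ by $A$ changes every value $f(S)$, every score, and every $w_E(x)$ by $O(\Delta)$.

The function $g$ is a sum of one term for the set of coloops and one term for each other component. The first term is the same for all bases. Fix one of the other components $Q$. At any step, the values $w_E(x)$ computed from $A$ are equal for all candidates $x\in Q$. So whenever either algorithm chooses from $Q$, it maximizes the OMP score computed from $A$ among the candidates in $Q$, up to $O(\Delta)$.

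If $Q$ is a uniform component, apply Lemma 2 and (2) repeatedly. They transform $\mathrm{OPT}\cap Q$ into the part of the output in $Q$, lowering $g$ by $O(\Delta)$ in total.

Otherwise the score is $|b_x|$ and $g$ is additive on $Q$. Order $\mathrm{OPT}\cap Q$ as $o_1,o_2,\ldots$ by decreasing $|b|$. At the $i$th choice from $Q$, one of $o_1,\ldots,o_i$ is a candidate, by augmentation. The chosen element therefore has $|b|\ge|b_{o_i}|-O(\Delta)$.

Summing over at most $K$ components gives $f(\text{output})\ge f(\mathrm{OPT})-O(\Delta)$. ∎

## Appendix B: The Last Two Steps

Fix a feasible set $E$ of size $K-2$. For each candidate $x$, let $x^\perp$ be its normalized component orthogonal to $\operatorname{span}(E)$. Let $Y$ consist of all the vectors $\pm x^\perp$.

Write $\pm x^\perp\sim\pm y^\perp$, for all sign choices, if $E+x+y$ is a basis. The set $Y$ splits into at least two *classes*, each closed under negation, such that $q\sim v$ exactly when $q$ and $v$ lie in different classes. These are the parallel classes of the contraction by $E$.

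Since $K+1\le2K-2$, every $y\in Y$ has distance at least $\sigma$ from the span of at most three elements of $Y\setminus\{\pm y\}$. This is where $K\ge3$ is needed. In particular, $|\langle x,y\rangle|\le\rho$ for $x\ne\pm y$.

For $\xi\in\operatorname{span}(Y)$, write $b_y=\langle\xi,y\rangle$ and $f_\xi(q,v)=\|\mathcal P_\xi(\{q,v\})\|^2$. When $b_q=1$,

$$f_\xi(q,v)=1+\frac{(b_v-\langle q,v\rangle)^2}{1-\langle q,v\rangle^2}.\tag{3}$$

Consider the following property.

**(H)** For every $\xi$ and every $r\in Y$ maximizing $b_r$, there is $r'\sim r$ with

$$f_\xi(r,r')\ge\max_{q\sim v}f_\xi(q,v)-\varepsilon\|\xi\|^2.$$

**Lemma 3.** *Property (H) holds with $\varepsilon=O(L_{\mathrm{FR}})$.*

*Proof:* Replacing $\xi$ by $\xi+\gamma r$ and letting $\gamma\downarrow0$, we may assume that $r$ is the unique maximizer. Apply the Gram–Schmidt process to $E=\{e_1,\ldots,e_{K-2}\}$ to obtain $u_1,\ldots,u_{K-2}$. For $j$ in decreasing order, define

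$$\zeta_j=\xi+\sum_{l>j}M_lu_l,\qquad M_j=\frac{2\|\zeta_j\|}{1-\rho}.$$

Put $\eta=\xi+\sum_jM_ju_j$, so that $\|\eta\|=O(\|\xi\|)$.

After $e_1,\ldots,e_{j-1}$ have been chosen, the residual is $M_ju_j+\zeta_j$. The score of $e_j$ is $M_j$, and every other score is at most $\rho M_j+\|\zeta_j\|<M_j$. Forward regression therefore chooses $E$, then $r$, and then some $r'\sim r$. It falls short of the optimum by at most $L_{\mathrm{FR}}\|\eta\|^2$. Since $f(E+x+y)=f(E)+f_\xi(x^\perp,y^\perp)$, property (H) follows. ∎

The next lemma is the core of the argument. A test vector designed for three elements may cause a fourth element to be selected. We show that each such interference increases a bounded potential by a fixed amount, so it can occur only a bounded number of times.

**Lemma 4.** *Suppose that (H) holds. Then, with constants depending only on $\phi_0$:*

**(T1)** *The inner products of any three elements from different classes are within $O(\varepsilon)$ of an equicorrelated array.*

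**(T2)** *If $s\ne\pm t$ share a class and $x$ lies in another class, then $\langle x,s\rangle=O(\varepsilon)$.*

*Proof:* Put $a=\max_{q\sim v}\langle q,v\rangle$ and $\kappa=\sigma(1-\rho)/2$.

*Step 1: A strict triangle inequality.* We claim that, for small $\varepsilon$,

$$\langle r,q+v\rangle\le1+\langle q,v\rangle-\kappa\qquad\text{if } q\sim v,\ r\notin\{q,v\}.\tag{4}$$

This is clear for $r\in\{-q,-v\}$. If it fails, let $r$ maximize the left side over $Y\setminus\{q,v\}$, and put $\xi=q+v+\sigma r/2$. By the choice of $\kappa$, the element $r$ maximizes $b$ over $Y$.

For any $r'$, one of $q,v$ differs from $\pm r'$. Hence $\xi$ has distance at least $\sigma$ from $\operatorname{span}(r,r')$. Its distance from $\operatorname{span}(q,v)$ is at most $\sigma/2$. Property (H) gives $3\sigma^2/4\le9\varepsilon$, which is false for small $\varepsilon$.

*Step 2: The potential argument.* Call $(q,v)$ *$\delta$-long* if $q\sim v$ and $\langle q,v\rangle\le-a+\delta$. We claim that if $\delta\ge\varepsilon$, the pair $(q,v)$ is $\delta$-long, and $p\notin\{\pm q,\pm v\}$, then

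$$\min(\langle p,q\rangle,\langle p,v\rangle)\le-a+O(\delta).\tag{5}$$

We may assume that $\delta$ is small. Put $h=\langle q,v\rangle$, $m=\langle p,q\rangle$, and $m'=\langle p,v\rangle$, labelled so that $m\le m'$. If $m<h$, we are done, so assume $m\ge h$.

Let $\bar p$ be the component of $p$ orthogonal to $\operatorname{span}(q,v)$. For $\gamma\ge0$, define

$$\xi=\frac{q+v}{1+h}+\gamma\bar p=\alpha q+\beta v+\gamma p .$$

Then $b_q=b_v=1$. At $\gamma=0$, every other $b_y$ is at most $1-\kappa/2$, by (4). Increase $\gamma$ until some $r\notin\{q,v\}$ first reaches $b_r=1$. Each $b_y$ grows at rate at most one. Also, $b_p$ starts at $-1$ or higher and grows at rate at least $\sigma^2$. At the stopping point, therefore, $\kappa/2\le\gamma\le2/\sigma^2$, and $\alpha,\beta,\|\xi\|$ are $O(1)$.

Along the path, the relations $b_q=b_v$ and $b_p\le b_v$ read

$$(\alpha-\beta)(1-h)=\gamma(m'-m),\qquad(\beta-\gamma)(1-m')\ge\alpha(m-h).$$

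The first gives $\alpha\ge\beta$. The second gives $\beta\ge\gamma$ as long as $\alpha\ge0$. Since $\beta$ starts positive, it cannot reach zero. At the stopping point we thus have

$$\alpha\ge\beta\ge\gamma\ge\kappa/2.\tag{6}$$

Apply (H) to $r$, and choose the sign of $r'$ so that $b_{r'}\ge h':=\langle r,r'\rangle$. Let $\tau(z)=\sqrt{(1-z)/(1+z)}$. By (3),

$$\tau(h')-(1-b_{r'})\ \ge\ \frac{b_{r'}-h'}{\sqrt{1-h'^2}}\ \ge\ \tau(h)-O(\varepsilon)\ \ge\ \tau(-a)-O(\delta).$$

Here $h'\ge-a$, $b_{r'}\le1$, and the derivative of $\tau$ is at most $-1/2$. Consequently, $(r,r')$ is $O(\delta)$-long and $b_{r'}\ge1-O(\delta)$.

Write $\xi=\beta(q+v)+(\alpha-\beta)q+\gamma p$. For $y\notin\{q,v\}$, inequality (4) gives

$$1-b_y=b_q-b_y\ge\beta\kappa+\gamma(m-\langle p,y\rangle).$$

By (6), for small $\delta$ it follows that

$$\min(\langle p,r\rangle,\langle p,r'\rangle)\ge m.\tag{7}$$

If $r'\in\{q,v\}$, its part of (7) holds by the definition of $m$. Inequality (7) excludes $-p\in\{r,r'\}$. If $p\in\{r,r'\}$, it gives $m\le h'\le-a+O(\delta)$, and we are done.

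In the remaining case, expand

$$
\begin{aligned}
b_r+b_{r'}-2={}&\alpha\big(\langle q,r+r'\rangle-1-h\big)+\beta\big(\langle v,r+r'\rangle-1-h\big)\\
&+\gamma\langle p,r+r'-q-v\rangle .
\end{aligned}
$$

The left side is at least $-O(\delta)$. By (4) for the pair $(r,r')$, both expressions in parentheses are at most $h'-h\le O(\delta)$. One of them is at most $O(\delta)-\kappa$, because $r\notin\{q,v\}$. Using (6), for small $\delta$ we obtain

$$\langle p,r+r'\rangle\ge\langle p,q+v\rangle+\kappa/2 .$$

Replace $(q,v)$ by $(r,r')$ and repeat. The potential $\langle p,q+v\rangle$ lies in $[-2,2]$, so there are at most $8/\kappa$ replacements. Each multiplies $\delta$ by a constant, so all the smallness requirements hold if the initial $\delta$ is small enough. By (7), $m$ never decreases. The bound obtained when the process stops therefore proves (5).

*Step 3: Choosing signs.* If $a\le C_1\varepsilon$ for a large constant $C_1$, both conclusions of the lemma hold. Assume otherwise.

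Let $s\sim t$ with $\langle s,t\rangle\ge a-O(\varepsilon)$, and let $p\notin\{\pm s,\pm t\}$. Apply (5) to the pair $(s,-t)$ and to both $p$ and $-p$. Since $C_1$ is large, one choice of the sign of $p$ satisfies

$$\langle p,s\rangle\ge a-O(\varepsilon),\qquad\langle p,t\rangle\ge a-O(\varepsilon).\tag{8}$$

Start with a pair attaining $\langle s,t\rangle=a$, and let $Y_+$ consist of $s$, $t$, and the elements signed as in (8). Take distinct $p,p'\in Y_+\setminus\{s,t\}$. One of $s,t$, say $s$, lies outside the class of $p$. Apply (8) to the pair $(s,p)$ and the element $p'$. No sign change occurs, because $\langle p',s\rangle>0$.

Thus all inner products in $Y_+$ are at least $a-O(\varepsilon)>0$. Those between different classes are also at most $a$. This proves (T1).

*Step 4: A class with two lines.* Suppose that some class meets $Y_+$ in a set $S$ with $|S|\ge2$. Choose $s,s'\in S$ with the smallest inner product $\nu$, and choose $t\in Y_+\setminus S$. Let $\bar t$ be the component of $t$ orthogonal to $\operatorname{span}(s,s')$, and put

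$$\xi=\frac{s-s'}{1-\nu}+\frac{1-\rho}{2}\,\bar t .$$

Then $b_s=1$ and $b_{s'}=-1$. The first term contributes at most $(\rho-\nu)/(1-\nu)\le\rho$ to $|b_y|$ for other $y\in S$, and $O(\varepsilon)$ for $y\in Y_+\setminus S$. Hence $s$ maximizes $b$.

For $y\in Y_+\setminus S$, Step 3 gives

$$\langle\bar t,y\rangle=\langle t,y\rangle-\frac{2a^2}{1+\nu}+O(\varepsilon)\ge a-\frac{2a^2}{1+a}-O(\varepsilon)\ge-O(\varepsilon).$$

So these elements have $b_y\ge-O(\varepsilon)$. Their largest value $B$ is at least $b_t\ge(1-\rho)\sigma^2/4$, for small $\varepsilon$.

By (3), every feasible pair containing $s$ has value at most $1+(B^2+a^2)/(1-a^2)+O(\varepsilon)$. Some feasible pair containing $-s'$ has value $1+(B+a)^2/(1-a^2)+O(\varepsilon)$. Property (H) gives $aB=O(\varepsilon)$. Hence $a=O(\varepsilon)$, which proves (T2). ∎

## Appendix C: Proof of the Lower Bound in Theorem 1

We first pass from triples to larger sets.

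**Lemma 5.** *Let $(g_{st})$ be a symmetric array on at least three indices. If every triple is within $\delta$ of an equicorrelated array, then $g$ is within $5\delta$ of an equicorrelated array with parameter at most $\min|g_{st}|$.*

*Proof:* Any two pairs are linked through at most two triples, so their absolute values differ by at most $4\delta$. Put $a=\min|g_{st}|$. If $a\le\delta$, use the zero array. Otherwise the product of the three entries of every triple is positive. Fix $s_0$, put $\theta_{s_0}=1$ and $\theta_s=\operatorname{sign}g_{s_0s}$, and use $a\theta_s\theta_t$. ∎

The lower bound now follows from Lemmas 3 and 4 and the next statement.

**Lemma 6.** *If (T1) and (T2) hold for every feasible $E$ of size $K-2$, then $\Delta=O(\varepsilon)$.*

*Proof:* We first establish two facts about a circuit $D$.

**(C1)** If $|D|\ge3$, the inner products on $D$ are within $O(\varepsilon)$ of an equicorrelated array. Denote its parameter by $a(D)$.

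**(C2)** If $s\in D$ and $x\notin\operatorname{cl}(D)$, then $\langle s,x\rangle=O(\varepsilon)$.

For a positive definite matrix $G$ with unit diagonal, let $\mathcal T(G)$ be $G^{-1}$ rescaled symmetrically to have unit diagonal. The map $\mathcal T$ is an involution that preserves block-diagonal form and commutes with sign changes. It is Lipschitz on matrices of bounded size whose smallest eigenvalue is bounded below. In size $k$, it sends constant off-diagonal entries $a$ to constant entries $-a/(1+(k-2)a)$.

Extend $D$, or $D+x$ for (C2), to a set $U$ of size $K+1$ and rank $K$. Its only circuit is $D$. Put $\Omega=\mathcal T(G_U)$. By (1), both matrices have smallest eigenvalue bounded below. For a triple $T\subset U$, the Schur complement formula gives $\Omega_T=\mathcal T(R_T)$. Here $R_T$ is the Gram matrix of the normalized components of $T$ orthogonal to $E=U\setminus T$.

If $T\subset D$, then $E$ is feasible and the three elements lie in different classes. By (T1), the off-diagonal entries of $-\Omega_T$ are within $O(\varepsilon)$ of an equicorrelated array. By Lemma 5, so are those of $-\Omega_D$.

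If $T=\{s,t,y\}$ with $s,t\in D$ and $y\notin D$, then $E$ is feasible, $s$ and $t$ share a class, and $y$ lies in another. By (T2), $\Omega_{sy}=O(\varepsilon)$.

Let $\Omega'$ be obtained from $\Omega$ by setting the entries between $D$ and $U\setminus D$ to zero and, if $|D|\ge3$, using the approximation from Lemma 5 on $D$. Then $G_U=\mathcal T(\Omega')+O(\varepsilon)$ entrywise. This proves (C1) and (C2).

We record one consequence. Let $F$ be the closure of a circuit. Every element of $F$ lies in a circuit contained in $F$. By (C2), all inner products between $F$ and its complement are $O(\varepsilon)$. Hence

$$a(D')=O(\varepsilon)\quad\text{if a circuit } D' \text{ with } |D'|\ge3 \text{ meets both } F \text{ and } X\setminus F.\tag{9}$$

Now consider the active pairs. If the two elements lie in different components, one of them lies in a circuit, and (C2) applies. In a uniform component, every triple lies in a circuit, so (C1) and Lemma 5 give the required array.

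It remains to treat a feasible pair in a non-uniform component $Q$. It lies in a circuit $D$ with $|D|\ge3$. By (C1), it suffices to find any two elements of $D$ with inner product $O(\varepsilon)$.

*Case 1: $F=\operatorname{cl}(D)\ne Q$.* Choose $s\in D$ and extend $D-s$ to a basis $B$ of $Q$, so that $B\cap F=D-s$. Since $Q$ is connected, some $t\in Q\setminus F$ lies outside $\operatorname{cl}(B\setminus F)$. The circuit $D'\subset B+t$ then meets $D-s$. If it does so in at least two elements, apply (9). If it does so in a single element $u$, choose another $u'\in D-s$. Then $u'\notin\operatorname{cl}(D')$, and (C2) applies to $u,u'$.

*Case 2: $\operatorname{cl}(D)=Q$.* Since $Q$ is not uniform, it contains a circuit with closure $F\ne Q$. If $D$ meets $F$, apply (9) to $D$. Otherwise choose $t\in F$ and a circuit $D'$ with $t\in D'\subset D+t$. No element of $D$ is parallel to $t$, because such an element would lie in $F$. Thus $D'$ contains two elements of $D$, and (9) applies. ∎

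*The range $\mu\le1/(20K)$.* Here the Gram matrix of at most $2K-1$ elements has absolute off-diagonal row sums at most $0.1$. Its eigenvalues lie in $[0.9,1.1]$, and $\cos^2\phi\le1/(180K)$. The constants in Lemma 4 and in all statements about triples are therefore absolute. Only two steps depended on $K$.

First, in Lemma 3 take $\eta=\xi+2\|\xi\|\sum_{e\in E}e$. Suppose that $F\subsetneq E$ has been chosen, and let $z$ be the component of $\sum_{e\in E\setminus F}e$ orthogonal to $\operatorname{span}(F)$. Then

$$\sum_{e\in E\setminus F}\langle z,e\rangle=\|z\|^2\ge0.9\,|E\setminus F|.$$

Some remaining element of $E$ thus has score at least $1.8\|\xi\|$. Every element outside $E$ has score at most $(1+2\|z\|\cot\phi)\|\xi\|\le1.2\|\xi\|$. So $E$ is selected first. Since $\|\eta\|^2\le5K\|\xi\|^2$, property (H) holds with $\varepsilon=5KL_{\mathrm{FR}}$.

Second, consider the passage from $\Omega'$ to $G_U$ in Lemma 6. By the Neumann series, the absolute off-diagonal row sums of $\Omega$ are at most $1/9$. The bound on the parameter in Lemma 5 gives the same for $\Omega'$. Both inverses then have absolute row sums at most $9/8$ and diagonal entries at least one. The identity

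$$\Omega^{-1}-\Omega'^{-1}=\Omega^{-1}(\Omega'-\Omega)\Omega'^{-1}$$

gives an absolute entrywise constant. Hence $\Delta$ is at most an absolute constant times $KL_{\mathrm{FR}}$. ∎

## Appendix D: Proof of the Lower Bound in Theorem 2

Take $\phi_0=\pi/3$, and assume that $\cos\phi$ is sufficiently small in terms of $K$. Fix a feasible $E$ of size $K-2$.

We have $w_E(x)^2=1-g_x^TG_E^{-1}g_x$, where $g_x$ lists the inner products of $x$ with $E$. For two candidates in the same component, $g_x=\pm g_y+O(\Delta)$, and both vectors are $O(\cos\phi)$. Hence

$$|w_E(x)-w_E(y)|\le\omega,\qquad\text{where }\omega=O(\Delta\cos\phi).$$

The vector $\eta$ in the proof of Lemma 3 also makes OMP select $E$ first. Indeed, the score of $e_j$ is at least $\sqrt3M_j/2$, and all other scores are at most $3M_j/4$. We verify (T1) and (T2) with $\varepsilon=O(L_{\mathrm{OMP}}+\omega)$.

Suppose first that all candidates lie in one component. Let $r$ maximize $b_r$, and replace $\xi$ by $\xi+\gamma\|\xi\|r$ with $\gamma>3\omega$. Since $\gamma(\sin\phi-\cos\phi)>\omega$, OMP selects $r$ next. The replacement changes each value of $f_\xi$ by $O(\gamma)\|\xi\|^2$. Letting $\gamma\downarrow3\omega$ gives (H), and Lemma 4 applies.

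Otherwise the candidates lie in two components, which form the two classes. Statement (T1) is then vacuous. For $s,t,x$ as in (T2), choose $\xi$ in their span with $b_s=b_t=1$ and $b_x=1/2$. Then $\|\xi\|\le2$, and every $y\notin\{\pm s,\pm t,\pm x\}$ has $|b_y|\le2\cos\phi$.

The preceding perturbation can make OMP select either $s$ or $t$, and the best partner of each is $x$. Hence $|f_\xi(s,x)-f_\xi(t,x)|=O(L_{\mathrm{OMP}}+\omega)$. The function $(1/2-z)^2/(1-z^2)$ has derivative $-1$ at zero, so (3) gives

$$\langle x,s\rangle=\langle x,t\rangle+O(L_{\mathrm{OMP}}+\omega).$$

Repeating the argument with $-t$ in place of $t$ proves (T2).

Lemma 6 now gives $\Delta=O(L_{\mathrm{OMP}}+\Delta\cos\phi)$. For sufficiently small $\cos\phi$, the last term is absorbed into the left side. ∎

## References

[1] Y. Wang, Z. Zhang, E. K. P. Chong, A. Pezeshki, and L. Scharf, "Subspace selection for projection maximization with matroid constraints," arXiv:1507.04822, 2015.

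[2] R. Rado, "Note on independence functions," *Proc. London Math. Soc.*, vol. 7, pp. 300–320, 1957.

[3] J. Edmonds, "Matroids and the greedy algorithm," *Math. Programming*, vol. 1, pp. 127–136, 1971.

[4] A. W. M. Dress and W. Wenzel, "Valuated matroids: A new look at the greedy algorithm," *Appl. Math. Lett.*, vol. 3, no. 2, pp. 33–35, 1990.

[5] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," in *Proc. ICML*, 2011.

[6] L. Chen, M. Feldman, and A. Karbasi, "Weakly submodular maximization beyond cardinality constraints: Does randomization help greedy?" in *Proc. ICML*, 2018.

[7] T. Thiery and J. Ward, "Two-sided weak submodularity for matroid constrained optimization and regression," in *Proc. COLT*, 2022.

[8] M. Feldman and J. Ward, "On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm," arXiv:2609.05008, 2026.

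[9] Q. Zhang, S. Fu, S. Chen, C. Qian, and D. Tao, "When weak submodularity meets matroids: How does standard greedy behave?" arXiv:2610.26967, 2026.

[10] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, pp. 2231–2242, 2004.

[11] C. Soussen, R. Gribonval, J. Idier, and C. Herzet, "Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares," arXiv:1111.0522, 2011.

[12] X. Huo and X. Ni, "When do stepwise algorithms meet subset selection criteria?" *Ann. Statist.*, vol. 35, no. 2, pp. 870–887, 2007.

[13] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, pp. 397–399, 1974.

[14] L. Danzer and B. Grünbaum, "Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee," *Math. Z.*, vol. 79, pp. 95–99, 1962.

[15] H. Pouransari, Z. Tu, and O. Tuzel, "Least squares binary quantization of neural networks," arXiv:2001.02786, 2020.

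[16] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.
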